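# Forecasting volatility without invertibility: minimax regret and strong consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce mean invertibility, a condition on a volatility model that does not involve the law of the data. Under it, one can forecast every sequence of returns as well as the best parameter chosen in hindsight, up to a cumulative loss of order $\log n$. No stationarity is assumed, and the recursion defining the volatility may be unstable on the data. For the EGARCH(1,1) model, the minimax regret is $2\log n+O(1)$ when the Fisher information is finite. It is asymptotic to $(1/2+3/\kappa)\log n$ in a second region, where $\kappa\in(1,2]$ is a Kesten index, and it is linear in a third. For Gaussian EGARCH(1,1) data we also prove that, up to a null set of parameters, strongly consistent volatility forecasting is possible exactly when the Fisher information is finite. Continuous invertibility guarantees neither sublinear regret nor strong consistency.

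*AMS subject classifications:* Primary 62M20; secondary 62B10, 62M10, 60H25.

*Keywords:* Invertibility, volatility forecasting, minimax regret, exponential GARCH, stochastic recurrence equation.

## 1. Introduction

The GARCH model of Engle (1982) and Bollerslev (1986) and the EGARCH model of Nelson (1991) are used above all to forecast. Returns are written $X_t=\sigma_tZ_t$, and the volatility is computed from past returns by a Stochastic Recurrence Equation (SRE). In the EGARCH(1,1) model with parameter $\theta=(\alpha,\beta,\gamma,\delta)$, the candidate $g_t$ for $\log\sigma_t^2$ is the filter
$$g_{t+1}=\alpha+\beta g_t+(\gamma x_t+\delta|x_t|)e^{-g_t/2}.\tag{1}$$
The parameter is fitted by minimizing the quasi-likelihood (QLIK) criterion $\frac12\sum_{t\le n}(x_t^2e^{-g_t}+g_t)$ over a compact set $\Theta$.

The slope of (1) in $g_t$ is unbounded, so on some data the filter amplifies its errors. The existing theory excludes this by assumption. Straumann and Mikosch (2006) require contraction uniformly on $\Theta$. Wintenberger and Cai (2011) and Wintenberger (2013) relax this to continuous invertibility, which holds if, throughout $\Theta$, one has $0\le\beta<1$, $\delta\ge|\gamma|$ and
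$$\mathbb E\log\max\Big\{\beta,\ \tfrac12(\gamma X_0+\delta|X_0|)e^{-\alpha/(2-2\beta)}-\beta\Big\}<0.\tag{2}$$
They deduce that the minimizer is consistent. For its asymptotic normality they add $\mathbb EZ^4<\infty$ and
$$\mathbb EV^2<1,\qquad\text{where }V=V(Z)=\beta-\tfrac12(\gamma Z+\delta|Z|),$$
and they show that this last condition characterizes the finiteness of the information matrix. Blasques et al. (2018) extend the approach to other observation-driven models. Sorokin (2011) shows that, for $\beta>0$ and $\delta\ge|\gamma|$, the sign of $\mathbb E\log|V|$ decides whether (1) recovers the volatility when $\theta$ is known. Condition (2) presupposes stationarity and depends on the unknown law of the returns.

Wintenberger and Cai (2011) also propose a general principle: forecasting is possible when, and only when, the SRE driven by the observations is stable. We examine this principle for a forecaster who does not know $\theta$. Both implications fail, and the relevant criteria turn out to be moments of $V$.

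We first make no assumption on the data. Before each return the forecaster announces a density, and is then charged the logarithmic loss. For Gaussian densities this is the QLIK loss, up to a constant. The minimax regret $R_n$ is the smallest excess over the best in-sample fit that can be guaranteed for all $x\in\mathbb R^n$. Theorem 1 bounds $R_n$ for general, possibly multivariate, models, and Theorem 2 shows that the bound is sharp for (1). We then let the data follow a Gaussian EGARCH(1,1) model, and ask whether some forecast has an error tending to zero almost surely. Theorem 3 gives the answer.

The results for (1) are summarized below. Here $Z$ is standard normal and $\kappa$ solves $\max_\Theta\mathbb E|V|^\kappa=1$.

| Condition | Regret on arbitrary data | Strongly consistent forecast on $\Theta$ |
|---|---|---|
| $\max_\Theta\mathbb EV^2<1$ | $2\log n+O(1)$ | exists, for $(\gamma,\delta)\neq0$ |
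| $\max_\Theta\mathbb E\lvert V\rvert<1<\max_\Theta\mathbb EV^2$ | $\sim(\frac12+\frac3\kappa)\log n$ | does not exist |
| $\max_\Theta\mathbb EV^->1$ | of order $n$ | does not exist |

In the second column the normal law comes from the loss, and is not a hypothesis on the returns. The first condition reads $\beta^2-\beta\delta\sqrt{2/\pi}+(\gamma^2+\delta^2)/4<1$, and it allows $|\gamma|>\delta$. The third row contains sets $\Theta$ that satisfy (2).

The expansion $R_n=\frac d2\log n+O(1)$ is classical for regular families with $d$ parameters; see Rissanen (1996) and Takeuchi and Barron (2024). These proofs need strong control of the empirical information. The entropy bounds of Cesa-Bianchi and Lugosi (2001) and Jia et al. (2025) need small covers valid along all histories. Neither is available for (1), whose sensitivity to $\theta$ can grow exponentially in $n$. Regret bounds of other kinds exist for ARCH forecasts (Anava and Mannor, 2016) and for the gain of a score-driven filter (Lillo et al., 2026). We know of no earlier sublinear bound against the filters (1). Strongly consistent forecasting is known to be impossible over the class of all ergodic processes, by results of Bailey and Ryabko; see Györfi et al. (1998). Here it is impossible within a standard model with four parameters.

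Section 2 defines mean invertibility, and Section 3 proves the general regret bound. Section 4 treats examples and contains the sharp results for the EGARCH(1,1) model. The Appendix proves a lemma on the separation of two filters.

## 2. Mean invertible volatility models

### 2.1 The general model and its regret

The observations lie in a $\sigma$-finite measure space $(\mathcal X,\nu)$. A model consists of positive probability densities $f(\cdot\,;s,\theta)$ and a filter
$$s_{t+1}=\phi(s_t,\vartheta,x_t),\qquad s_t\in\mathbb R^m.$$
The parameter is $\theta=(\vartheta,\tau)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d=d_1+d_2$. The component $\tau$, which may be absent, does not enter the filter. The likelihood with initial value $s_1=s$ is $L_n(x;s,\theta)=\prod_{t\le n}f(x_t;s_t,\theta)$, and $\mathbb P_{s,\theta}$ is the corresponding law.

Let $\Theta$ and $I$ be nonempty compact sets of parameters and initial values. A sequence of density forecasts is the same thing as a joint density $q$ on $\mathcal X^n$. By the identity of Shtarkov (1987),
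$$R_n:=\inf_q\sup_{x\in\mathcal X^n}\log\frac{\sup_{I\times\Theta}L_n(x;s,\theta)}{q(x)}=\log\int\sup_{I\times\Theta}L_n\,d\nu^{\otimes n}.\tag{3}$$
When the integral is finite, the infimum is attained by $q=e^{-R_n}\sup L_n$. Integrating out the last observation shows that $R_n$ is nondecreasing.

### 2.2 Regularity

Fix a compact neighborhood $\Theta'$ of $\Theta$. We assume that $\phi$ and $\log f$ are measurable, and $C^2$ in $(s,\theta)$ on a neighborhood of $\mathbb R^m\times\Theta'$.

**(RG)** There are a 1-Lipschitz function $\ell:\mathbb R^m\to[1,\infty)$, a number $\lambda\in[0,1)$ and a measurable $K=K(s,\theta,x)\ge1$ such that, for $(s,\theta)\in\mathbb R^m\times\Theta'$:

- every moment of $K(s,\theta,X_1)$ under $\mathbb P_{s,\theta}$ is bounded uniformly in $(s,\theta)$;
- $\ell(\phi(s,\vartheta,x))\le\lambda\ell(s)+K$;
- for the norm $|(\dot s,\dot\vartheta,\dot\tau)|_s=|\dot s|+\ell(s)|\dot\vartheta|+|\dot\tau|$, the first two derivatives of $\phi$ and $\log f$ exist and are bounded by $K$ on the ball of radius $1/K$ about $(s,\theta)$.

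The weight $\ell$ accommodates terms such as $\beta s$, whose derivative in $\beta$ is unbounded. No contraction is required.

**Lemma 1.** *Under (RG), the model in which $N$ consecutive observations count as one satisfies (RG), with the same $\ell$ and with $\lambda^N$ in place of $\lambda$.*

*Proof.* Let $K_*=\max_{t\le N}K(s_t,\theta,x_t)$. Its moments are uniformly bounded, by the Markov property. We have $\ell(s_{t+1})\le\lambda^t\ell(s)+NK_*$ for $t\le N$, so $|\cdot|_{s_t}\le(N+1)K_*|\cdot|_s$.

Put $H=(N+2)^2K_*^3$ and use the norm $|\cdot|_s$. The maps $(s',\theta')\mapsto(\phi(s',\vartheta',x_t),\theta')$ and $\log f(x_t;\cdot)$ have two derivatives bounded by $H$ on the ball of radius $1/H$ about $(s_t,\theta)$. A path started within $H^{-N}$ of $(s,\theta)$ stays in these balls for $t\le N$. By the chain rule, $N^2H^{2N}$ can serve as the new $K$. ∎

### 2.3 The mean invertibility

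For an $m\times m$ matrix $A$, let $\|\wedge^jA\|$ be the product of its $j$ largest singular values. With $A_N=\partial s_{N+1}/\partial s_1$, set
$$\Lambda_p(A)=\|A\|^p+\sum_{j=1}^m\|\wedge^jA\|,\qquad M_N(p)=\sup_{s\in\mathbb R^m,\ \theta\in\Theta'}\mathbb E_{s,\theta}\,\Lambda_p(A_N).$$
Each term of $\Lambda_p$ is submultiplicative, so $M_{N+N'}(p)\le M_N(p)M_{N'}(p)$.

**Definition 1.** The model is *mean invertible of order* $p\in[1,2]$ if $M_N(p)<1$ for some $N$. Equivalently, $M_N(p)\to0$.

Each filter is thus tested only on data simulated from that same filter. For $m=1$ it suffices that $\sup\mathbb E_{s,\theta}|\partial_s\phi|^p<1$.

## 3. Forecasting under mean invertibility

**Theorem 1.** *Assume (RG).*

*(i) If the model is mean invertible of order $p\in[1,2]$, then*
$$R_n\le\Big(\frac{d_1}p+\frac{d_2}2\Big)\log n+O(1).$$

*(ii) In all cases, $\limsup R_n/n\le\max\{0,\ \lim_N N^{-1}\log M_N(1)\}$.*

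The proof follows small sets of filters along the data and cuts them whenever they become large. The pieces are counted through volumes, as in Ruelle (1978). Between two cuts the log-likelihood is nearly linear in $\theta$, so its maximum over a box is controlled by the vertices of the box.

*Proof.* Fix $p$ and $N$, and treat $N$ observations as one. We keep the letters $\phi,f,K,\lambda,L_k$ for this block model, and write $M=M_N(p)$. Constants $C_0$ depend only on $m$ and $d$. Constants $C$ may also depend on the block model, but not on $n$ or on a number $\rho\in(0,1/8]$ chosen at the end. Take $n\ge\rho^{-6}$ and put $\varepsilon=n^{-1/p}\le\rho^3$.

*Step 1: cells.* Let $Q=[-1,1]^d$. Let $T$ be the diagonal matrix that multiplies $\vartheta$ by $\varepsilon/\sqrt d$ and $\tau$ by $1/\sqrt{nd}$. A *cell* $\mathfrak c$ with center $\bar\xi=(\bar s,\bar\theta)$ is a family of points
$$\xi(u,y)=(\bar s+Du+y,\ \bar\theta+\iota Tu),\qquad u\in Q,\quad|y|\le r.$$
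Here $D$ is an $m\times d$ matrix, $0<\iota\le1$, the box $\bar\theta+\iota TQ$ lies in $\Theta'$, and
$$a:=\max_{u\in Q}|Du|\le\rho,\qquad r\le\rho,\qquad b:=\iota\varepsilon\ell(\bar s)\le\rho^2.$$
The *weight* of the cell is $w=(a/\rho)^p+r/\rho+(b/\rho^2)^p\le3$. In the norm $|\cdot|_{\bar s}$, the cell lies within $h=a+r+b+n^{-1/2}$ of its center. Since $p\le2$,
$$h\le4\rho,\qquad r\le\rho w,\qquad h^2\le4\rho^2w+4/n.\tag{4}$$
A cell with $D=0$ and $r=\rho$ is called *plain*. It is the product of a ball and a box.

For $\zeta\in\mathbb R^d$ define
$$J_k(\mathfrak c,\zeta)=\int\sup_{u,y}e^{\zeta\cdot u}L_k(x;\xi(u,y))\,d\nu^{\otimes k},\qquad\Psi(\zeta)=\sum_{v\in\{-1,1\}^d}e^{\zeta\cdot v}.$$
For a number $\Gamma$ given in Step 4, we prove by induction on $k$ that
$$J_k(\mathfrak c,\zeta)\le\Gamma^k(1+w)\Psi(\zeta)\quad\text{for all }\mathfrak c\text{ and }\zeta.\tag{5}$$
For $k=0$ this holds because a linear function on $Q$ is largest at a vertex.

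Assume (5) for $k$. Write $J_{k+1}(\mathfrak c,\zeta)=\int F(x)\,d\nu(x)$, where $x$ is the first block and $F(x)$ is the integral over the others. The induction hypothesis gives the following *cutting rule*. Suppose that on some part of the cell $f(x;\xi)\le f_0$, and that the updated points $(\phi(\xi,x),\theta)$ of this part are covered by $n_0$ plain cells. Then this part contributes at most $2^{d+2}n_0f_0\Gamma^k\Psi(\zeta)$ to $F(x)$.

Distances are now measured in $|\cdot|_{\bar s}$. Let $\omega(\xi,x)$ be the supremum of the $t\in(0,1]$ such that the first two derivatives of $\phi$ and $\log f$ are bounded by $1/t$ on the ball of radius $t$ about $\xi$. This function is 1-Lipschitz in $\xi$. By (RG), $\omega(\bar\xi,x)\ge1/K(\bar\xi,x)$. On the cell we have $|\cdot|_s\le2|\cdot|_{\bar s}$, and so $\omega(\xi,x)\ge1/(4K(\xi,x))$. Let $G=\{x:\omega(\bar\xi,x)>h\}$.

*Step 2: observations in $G$.* Write $K=K(\bar\xi,x)$, $A=\partial_s\phi(\bar\xi,x)$ and $\Lambda=\Lambda_p(A)$. On the cell, the derivatives are bounded by $K_h=\min(K,1/h)$. Taylor's formula gives a vector $\zeta'=\zeta'(x)$, with $|\zeta'\cdot u|\le1$ on $Q$, such that
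$$\big|\log f(x;\xi(u,y))-\log f(x;\bar\xi)-\zeta'\cdot u\big|\le K_h(|y|+h^2).\tag{6}$$
Also $f(x;\xi)\le ef(x;\bar\xi)$ on the cell. Since $\phi$ does not depend on $\tau$,
$$\phi(\xi(u,y),x)=\phi(\bar\xi,x)+A(Du+y)+Bu+y_2,\qquad|Bu|\le Kb,\quad|y_2|\le Kh^2,\tag{7}$$
for a matrix $B=B(x)$. Put
$$a'=\|A\|a+Kb,\qquad r'=\|A\|r+Kh^2,\qquad b'=\lambda b+K\varepsilon,$$
and let $w'=(a'/\rho)^p+r'/\rho+(b'/\rho^2)^p$. From (4) and $\varepsilon^p=1/n$,
$$w'\le2(\Lambda+\lambda)w+6K^2\rho w+6K^2/(n\rho^4).\tag{8}$$

Suppose first that $w'\le1$. Consider the cell with center $(\phi(\bar\xi,x),\bar\theta)$, the same box, matrix $AD+B$ and radius $r'$. It contains every updated point, with the same value of $u$, and its weight is at most $w'$. By (5) and (6),
$$F(x)\le\Gamma^kf(x;\bar\xi)\,e^{K_h(r+h^2)}(1+w')\Psi(\zeta+\zeta').$$

Suppose now that $w'>1$, and let $t=(a+r)/\rho\le2$. By (7), the updated states lie within $17K\rho^2$ of a translate of the ellipsoid $\{Ay:|y|\le t\rho\}$. They are therefore covered by at most
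$$C_0(1+K\rho)^m\Big(1+\sum_{j=1}^m\|\wedge^jA\|t^j\Big)$$
balls of radius $\rho$. These states are within distance 1 of $\phi(\bar\xi,x)$. So the center $s''$ of any ball that meets them satisfies $\iota\varepsilon\ell(s'')\le\lambda b+(K+2)\varepsilon\le\rho^2(1+3K\rho)$. Cutting the box into $\lceil1+3K\rho\rceil^d$ equal boxes then yields plain cells. Moreover $1<w'$, $\|A\|t\le1+w'$, and $t^j\le2^mw$ for $2\le j\le m$. Hence the cutting rule applies with $n_0\le C_0(1+K\rho)^{m+d}(w'+\Lambda w)$.

Since $\Psi(\zeta+\zeta')\le e\Psi(\zeta)$, in both cases
$$F(x)\le\Gamma^kf(x;\bar\xi)\Big[e^{K_h(r+h^2)}\Psi(\zeta+\zeta')+C_0(1+K\rho)^{m+d}(w'+\Lambda w)\Psi(\zeta)\Big].$$
We integrate over $G$. For each vertex $v$, (6) gives
$$\int_Gf(x;\bar\xi)e^{\zeta'\cdot v+K_h(r+h^2)}d\nu\le\int_Gf(x;\xi(v,0))e^{K_h(r+2h^2)}d\nu\le1+C(r+h^2),$$
because the last exponent is at most 2 and $f(\cdot\,;\xi(v,0))$ is a probability density. For the second term we use (8), the bound $(1+K\rho)^{m+d}\le1+\rho(2K)^{m+d}$, and the fact that $\Lambda$ is bounded by a polynomial in $K$. Together with (4), this gives
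$$\int_GF\,d\nu\le\Gamma^k\Psi(\zeta)\Big[1+\big(C_0(M+\lambda)+C\rho\big)w+\frac C{n\rho^4}\Big].\tag{9}$$

*Step 3: observations outside $G$.* For each $j\ge1$ fix a $2^{-j}$-net $\mathcal N_j$ of the cell, with at most $(3\cdot2^j)^{m+d}$ points. Let $x\notin G$ and let $\xi$ be in the cell. Then $\omega(\xi,x)\le2h\le1$. Choose $j$ with $2^{-j}<\omega(\xi,x)\le2^{1-j}$, and $\xi'\in\mathcal N_j$ within $2^{-j}$ of $\xi$. By the properties of $\omega$,
$$f(x;\xi)\le ef(x;\xi'),\qquad|\phi(\xi,x)-\phi(\xi',x)|\le1,\qquad K':=K(\xi',x)\ge2^j/12.$$
On the unit ball about $\phi(\xi',x)$ we have $\ell\le4K'\ell(\bar s)$. The product of this ball and the box is therefore covered by $(3/\rho)^m(5K')^d$ plain cells. Applying the cutting rule to each pair $(j,\xi')$, we get
$$\int_{G^c}F\,d\nu\le C\rho^{-m}\Gamma^k\Psi(\zeta)\sum_{j:\,2^{-j}<2h}\ \sum_{\xi'\in\mathcal N_j}\mathbb E_{\xi'}\big[K'^d\,\mathbf 1\{K'\ge2^j/12\}\big].$$
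By (RG), each expectation is at most $C2^{-j(2m+d+2)}$. The double sum is thus at most $Ch^{m+2}\le C\rho^mh^2$. By (4), this contribution is absorbed in (9) by increasing $C$.

*Step 4: conclusion.* Fix $\rho$ so that $C\rho\le1/2$ in (9). Returning to the original $\lambda$, the induction closes with
$$\Gamma=\max\big\{1,\ C_0(M_N(p)+\lambda^N)+\tfrac12\big\}+\frac C{n\rho^4}.$$
For large $n$, the set $I\times\Theta$ is covered by $O(n^{d_1/p+d_2/2})$ plain cells with $\iota=1$. By (3), the monotonicity of $R_n$, and (5) with $\zeta=0$,
$$R_n\le\Big(\frac{d_1}p+\frac{d_2}2\Big)\log n+\lceil n/N\rceil\log\Gamma+O(1).$$
Under mean invertibility we can choose $N$ so that $\Gamma=1+O(1/n)$, which proves (i). For (ii), take $p=1$, let $n\to\infty$, and then let $N\to\infty$. ∎

**Remark 1.** The horizon need not be known. Mix the optimal densities for the horizons $2^k$, each continued arbitrarily afterwards, with weights $1/(k(k+1))$. This single forecaster has regret at most $R_{2n}+2\log\log n+O(1)$ at every time $n\ge3$, on every sequence.

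**Remark 2.** The theorem also limits overfitting by the unconstrained estimator. If the data have any joint density $L^*$, then (3) and Markov's inequality give $\mathbb P(\sup\log L_n-\log L^*\ge R_n+u)\le e^{-u}$.

## 4. Applications to models of GARCH and EGARCH type

### 4.1 Some mean invertible models

For the Gaussian GARCH(1,1) model, take $s=\log\sigma^2$ and $\phi=\log(\alpha+\beta e^s+\gamma x^2)$. Put $z=xe^{-s/2}$. On compact subsets of $(0,\infty)^3$, (RG) holds with $\ell=1$ and $K=C(1+z^2)$. Moreover $0\le\partial_s\phi\le\beta/(\beta+\gamma z^2)$. Hence $R_n\le\frac32\log n+O(1)$, even if $\Theta$ contains values $\beta\ge1$.

The EGARCH models of higher order, and their multivariate versions with constant correlations, have the form
$$\phi=\alpha+Bs+G_1z+G_2(|z_1|,\dots,|z_k|)^\top,\qquad z_i=x_ie^{-s_i/2},\quad i\le k\le m.$$
Here $z$ is Gaussian, and its nonsingular correlation matrix plays the role of $\tau$. Suppose that $B$ has spectral radius less than one. Locally in $\theta$ there is a norm $|\cdot|_B\le|\cdot|$ in which $B$ contracts, and (RG) holds with $\ell(s)=1+|s|_B$ and $K=C(1+|z|^2)$. A local check is enough, since $e^{R_n}$ is subadditive in $\Theta$. The matrix $A_N$ is a product of iid matrices whose law depends only on $\theta$. So mean invertibility can be checked without any data.

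### 4.2 The regret of the EGARCH(1,1) model

We return to (1), with $f$ the $\mathcal N(0,e^{g_t})$ density. Let $\Theta\subset\{|\beta|<1\}$ be a nonempty compact set equal to the closure of its interior. The initial value $g_1$ ranges over a compact set, which may be a single point. For standard normal $Z$, put
$$v_p=\max_\Theta\mathbb E|V|^p,\qquad v_*=\max_\Theta\max(\mathbb EV^+,\mathbb EV^-).$$

**Theorem 2.**

*(i) If $v_2<1$, then $R_n=2\log n+O(1)$.*

*(ii) If $v_1<1\le v_2$, then $R_n\sim(\frac12+\frac3\kappa)\log n$, where $\kappa\in(1,2]$ is the solution of $v_\kappa=1$.*

*(iii) In all cases,*
$$\log^+v_*\le\liminf R_n/n\le\limsup R_n/n\le\log^+v_1.$$
*In particular $R_n/n\to\log^+v_1$ if $\beta\le0$ and $\delta\ge|\gamma|$ on $\Theta$.*

The equation defining $\kappa$ is that of Kesten (1973). Only three parameters cost $\kappa^{-1}\log n$ each, because the level of the volatility can be removed from the filter. Set
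$$\mu=\frac\alpha{1-\beta},\qquad s_t=g_t-\mu,\qquad\vartheta=(\beta,\tilde\gamma,\tilde\delta)=(\beta,\gamma e^{-\mu/2},\delta e^{-\mu/2}).$$
Then $s_{t+1}=\beta s_t+(\tilde\gamma x_t+\tilde\delta|x_t|)e^{-s_t/2}$. The map $\theta\mapsto(\vartheta,\mu)$ is a diffeomorphism on $\{|\beta|<1\}$.

The lower bounds rest on a comparison of two filters $g_t$ and $g_t'$ run on the same data. They have parameters $\theta,\theta'$ and arbitrary initial values. Write $W(z)=\gamma z+\delta|z|$, and
$$z_t=x_te^{-g_t/2},\quad\Delta_t=g_t'-g_t,\quad D_t=s_t'-s_t,\quad\varepsilon=|\vartheta'-\vartheta|,\quad\varepsilon_t=\varepsilon+|\beta'-\beta||s_t|.$$
Thus $\Delta_t=D_t+\mu'-\mu$ and $s_{t+1}=\beta s_t+W(z_t)$. With $W^\circ(z)=e^{(\mu-\mu')/2}(\gamma'z+\delta'|z|)$,
$$D_{t+1}=\beta'D_t+(\beta'-\beta)s_t+S_t(z_t),\qquad S_t=e^{-D_t/2}W^\circ-W.\tag{10}$$
For such functions put $\|S\|=\max(|S(1)|,|S(-1)|)$. On compact parameter sets, $\varepsilon$ is comparable to $|\beta'-\beta|+\|W^\circ-W\|$.

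Let $V_*$ be the function $V$ at a point $\theta_*$. Suppose that $\theta$ and $\theta'$ are within a small distance $\eta$ of $\theta_*$, and that $|\Delta_t|\le\eta$. Then $|D_t|\le C\eta$, and expanding the exponential in (10) gives
$$|D_{t+1}-V_*(z_t)D_t|\le C(1+|z_t|)(\eta|D_t|+\varepsilon_t),\tag{11}$$
where $C$ depends only on $\theta_*$.

Call a law $\mathbb Q$ of the data *admissible* if, given the past, $z_t$ is centered normal with variance between $1$ and $e^{\Delta_t}$. The law $\mathbb P_{g_1,\theta}$ is admissible. Let $\mathcal P=\{\theta:|\beta|<1,\ (\gamma,\delta)\ne0\}$. The next lemma is proved in the Appendix.

**Lemma 2.** *The following bounds hold uniformly over initial values and admissible laws.*

*(a) For each compact $\mathcal K\subset\mathcal P$ there is $c>0$ such that, for $\theta,\theta'\in\mathcal K$,*
$$\mathbb Q\big(\max_{t\le4}|\Delta_t|\ge c|\theta-\theta'|\big)\ge c.$$

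*(b) Let $\theta_*\in\mathcal P$ and $q>0$ satisfy $\mathbb E|V_*|^q>1$. There are $\eta_0,c>0$ with the following property. If $\theta,\theta'$ are within $\eta_0$ of $\theta_*$ and $\varepsilon>0$, then for an integer $T_0=T_0(\varepsilon)\ge1$,*
$$\mathbb Q\big(\max_{t\le T_0}|\Delta_t|>\eta_0\big)\ge cT_0\varepsilon^q.$$

We use the lemma through Hellinger affinities, in the manner of Ibragimov and Has'minskii (1981). Let $L_n,L_n'$ be the two likelihoods. A Gaussian integration shows that
$$\mathcal A_n:=\int\sqrt{L_nL_n'}=\mathbb E_{\mathbb Q}\prod_{t\le n}\cosh(\Delta_t/2)^{-1/2},$$
where $\mathbb Q$ is the admissible law with variances $2/(1+e^{-\Delta_t})$. Apply Lemma 2 to successive blocks of length 4 or $T_0$. In the situations (a) and (b) respectively, we obtain
$$\mathcal A_n\le\exp\big(-c\lfloor n/4\rfloor|\theta-\theta'|^2\big)\qquad\text{and}\qquad\mathcal A_n\le C\exp(-cn\varepsilon^q).\tag{12}$$

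*Proof of Theorem 2.* *Upper bounds.* Use the coordinates $(\vartheta,\tau)=(\vartheta,\mu)$, so that $d_1=3$ and $d_2=1$. Condition (RG) holds with $\ell(s)=1+|s|$ and $K=C(1+z^2)$. Under the model, $A_N=\prod_{t\le N}V(z_t)$ with iid standard normal $z_t$. So $v_p<1$ implies mean invertibility of order $p$, provided $\Theta'$ is close enough to $\Theta$. Apply Theorem 1 with $p=2$ for (i), with $p\uparrow\kappa$ for (ii), and with $\Theta'\downarrow\Theta$ for (iii).

*Lower bounds in (i) and (ii).* In case (i), and in case (ii) with $\kappa=2$, let $q=2$. Take any interior point $\theta_*$ of $\Theta$ that lies in $\mathcal P$.

If $\kappa<2$, let $q\in(\kappa,2)$. At a point where $\mathbb E|V|^\kappa=1$, the variable $|V|$ is not constant, because $|\beta|<1$. So $\mathbb E|V|^q>1$ there by Jensen's inequality; this also shows that $\kappa$ is unique. By continuity, $\mathbb E|V_*|^q>1$ at some interior point $\theta_*$.

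In a small ball about $\theta_*$, take a grid of mesh $Hn^{-1/q}$ in $\vartheta$ and $Hn^{-1/2}$ in $\mu$. For fixed $H$ and large $n$, it has at least $c_Hn^{1/2+3/q}$ points. Let $L^{(i)}$ be their likelihoods, with a common initial value. By (12), two points whose indices differ by $(j,j')\in\mathbb Z^3\times\mathbb Z$ have affinity at most $C\exp(-c|Hj|^q-c|Hj'|^2)$. Choose $H$ so that these bounds sum to at most 1 over $(j,j')\ne0$. Since
$$\max_iL^{(i)}\ge\sum_iL^{(i)}-\sum_{i<i'}\sqrt{L^{(i)}L^{(i')}},$$
we get $e^{R_n}\ge\frac12c_Hn^{1/2+3/q}$. If $\kappa<2$, let $q\downarrow\kappa$.

*Lower bound in (iii).* Fix an interior point $\theta$ and an allowed initial value $g_1$. For $0\le u\le1/n$, let $\theta_u$ have coordinates $(\vartheta,\mu+u)$. It lies in $\Theta$ when $n$ is large. Its filter started at $g_1$ equals $u$ plus the filter of $\theta$ started at $g_1-u$. Hence $L_n(x;g_1,\theta_u)\ge e^{-nu/2}L_n(x;g_1-u,\theta)$. With $J=[g_1-1/n,g_1]$, this gives
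$$e^{R_n}\ge e^{-1/2}\int\sup_{y\in J}L_n(x;y,\theta)\,dx.$$

Let $\mathcal Z=\{z:|z|\le K,\ V(z)<0\}$. Let $U(x)$ be the set of initial values $y\in J$ for which $z_1,\dots,z_n\in\mathcal Z$. The derivative of the right side of (1) in $g_t$ is $V(z_t)$, and it is monotone in $g_t$. Each step is therefore injective on the set where this derivative is negative. So $y\mapsto g_{n+1}$ is injective on $U(x)$.

As $|\beta|<1$ and $\mathcal Z$ is bounded, the image of $U(x)$ lies in an interval whose length $C$ does not depend on $n$ or $x$. Thus $\int_{U(x)}\prod_t|V(z_t)|\,dy\le C$. By Fubini's theorem,
$$C\int\sup_{y\in J}L_n\,dx\ \ge\ \int\!\!\int_{U(x)}L_n\prod_{t\le n}|V(z_t)|\,dy\,dx\ =\ \frac1n\Big(\mathbb E\big[V^-\mathbf 1\{|Z|\le K\}\big]\Big)^n.$$
Let $n\to\infty$ and then $K\to\infty$. The same argument applies to $V^+$. We conclude because interior points are dense in $\Theta$ and $R_n\ge0$. Finally, if $\beta\le0$ and $\delta\ge|\gamma|$ then $V\le0$, so $v_*=v_1$. ∎

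**Remark 3.** Parts (i) and (ii) include data on which the filter is unstable. For instance, take constant returns $x_t=x$ and $\gamma+\delta>0$. The slope of (1) at its fixed point tends to $-\infty$ as $x\to\infty$.

**Remark 4.** When $V$ changes sign, the bounds in (iii) differ, and we do not locate the onset of linear regret exactly. For $\beta=0.95$ and $\gamma=0$, the quantities $\mathbb EV^2$, $\mathbb E|V|$ and $\mathbb EV^-$ reach 1 at $\delta\approx3.2$, $4.0$ and $4.5$. Note also that the forecasts attaining (3) are general densities. We do not study their computation.

### 4.3 Strongly consistent forecasting in the EGARCH(1,1) model

Let $(X_t)$ now be the stationary EGARCH(1,1) process with parameter $\theta\in\mathcal P$ and iid standard normal innovations. A forecast is a sequence of measurable functions $\hat g_t$ of $X_1,\dots,X_{t-1}$. It is *strongly consistent at $\theta$* if $\hat g_t-\log\sigma_t^2\to0$ almost surely.

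**Theorem 3.**

*(i) There is a forecast that is strongly consistent at every $\theta\in\mathcal P$ with $\mathbb EV^2<1$.*

*(ii) For any forecast, the set of $\theta\in\mathcal P$ with $\mathbb EV^2>1$ at which it is strongly consistent has Lebesgue measure zero. This remains true if $\hat g_t$ may also depend on $X_t$.*

*Proof of (i).* We use maximum likelihood over a finite net, with a union bound as in Barron and Cover (1991). Let compact sets $\mathcal K_n$ increase to $\mathcal P$. Choose them to grow so slowly that, for large $n$, $\mathcal K_n\subset[-n,n]^4$ and the first constant $c$ in (12) is at least $1/\log n$ on $\mathcal K_n$. Take an $n^{-2}$-net of $[-n,n]\times\mathcal K_n$ with $O(n^{15})$ points. Maximize $L_n$ over this net of initial values and parameters. Let $\hat g_{n+1}$ be the value at time $n+1$ of the maximizing filter.

We compare filters with the true one, $g_t=\log\sigma_t^2$, for which $z_t=Z_t$. Apply (11) with $\theta_*=\theta$. If $|\theta'-\theta|\le\eta$ and $|\Delta_t|\le\eta$, then $|D_{t+1}|\le\bar V_t|D_t|+|\theta'-\theta|U_t$, where
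$$\bar V_t=|V(Z_t)|+C\eta(1+|Z_t|),\qquad U_t=C(1+|Z_t|)(1+|s_t|)\ge1.$$
Choose $r>2$ and $\eta>0$ such that $\mathbb E\bar V_t^r<1$. The SRE $Y_{t+1}=\bar V_tY_t+U_t$ has the stationary solution
$$Y_t=\sum_{k\ge1}U_{t-k}\bar V_{t-k+1}\cdots\bar V_{t-1}\ge1.$$
It lies in $L^r$, by Minkowski's inequality and independence. By the Borel–Cantelli lemma, $\max_{t\le n+1}Y_t=O(n^{1/r})$ almost surely. By induction on $t$, whenever $u_n=o(n^{-1/r})$ and $n$ is large,
$$|\theta'-\theta|\le u_n\ \text{ and }\ |\Delta_{t_0}|\le u_n\quad\Longrightarrow\quad|\Delta_t|\le Cu_nY_t\ \text{ for }t_0\le t\le n+1.\tag{13}$$

Apply (13) with $t_0=1$ and $u_n=n^{-2}$ to the point of the net nearest to $(g_1,\theta)$. Its log-likelihood differs from the true one by $o(n^{-3/2})\sum_{t\le n}(1+Z_t^2)$, which tends to zero. So the maximizer eventually satisfies $L_n'/L_n\ge e^{-1}$.

Conditionally on $g_1$, for large $n$ and each point of the net, the variables
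$$\sqrt{L_n'/L_n}\,\prod_{t\le n}\cosh(\Delta_t/2)^{1/2}\qquad\text{and}\qquad\sqrt{L_n'/L_n}\,\exp\Big(\frac{\lfloor n/4\rfloor|\theta'-\theta|^2}{\log n}\Big)$$
have mean at most one. For the first this follows by successive conditioning, and for the second from (12). By Markov's inequality and the Borel–Cantelli lemma, all these variables are eventually less than $n^{17}$.

The maximizer therefore satisfies $|\theta'-\theta|=O(n^{-1/2}\log n)$ and $\sum_{t\le n}\log\cosh(\Delta_t/2)=O(\log n)$. The latter bound gives a time $t_0\le n$ with $|\Delta_{t_0}|=O(n^{-1/2}\log n)$. By (13), $|\Delta_{n+1}|=O(n^{1/r-1/2}\log n)$ almost surely, and this tends to zero. ∎

*Proof of (ii).* We show that two nearby filters separate before the data can tell them apart.

We may discard the null set $\{|\gamma|=|\delta|\}$. Then $W(Z)$ has a density, and so does $\log\sigma_1^2$. Strong consistency at $\theta$ thus implies strong consistency under $\mathbb P_{g_1,\theta}$ for a set of $g_1$ of positive Lebesgue measure. By Fubini's theorem it suffices to fix $g_1$ and $\mu$, and to prove that this happens for only countably many $\theta$ near a given $\theta_*$ with $\mathbb EV_*^2>1$. We write $\mathbb P_\theta=\mathbb P_{g_1,\theta}$.

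Choose $q\in(0,2)$ with $\mathbb E|V_*|^q>1$, and take $\eta_0$ from Lemma 2(b). With $C$ as in (11), choose $K$ large and then $\eta_1\le\eta_0$ small, so that the bounded function
$$\underline V(z)=\big(|V_*(z)|-C(1+K)\eta_1\big)^+\,\mathbf 1\{|z|\le K\}$$
satisfies $\mathbb E\underline V(Z)^2>1$. Let $\eta\le\eta_1$. The constants below do not depend on $\eta$.

Let $\Theta_k$ be the set of $\theta$ with level $\mu$, within $\eta_1$ of $\theta_*$, such that
$$\mathbb P_\theta\big(|\hat g_t-g_t|\le\eta/2\ \text{ for all }t\ge k\big)\ge3/4.$$
Every point of strong consistency with level $\mu$ in this ball lies in some $\Theta_k$. It is enough to show that, for small $\eta$, every point of $\Theta_k$ is isolated.

Suppose that $\theta\in\Theta_k$ and that $\theta'\to\theta$ within $\Theta_k\setminus\{\theta\}$. Here $\Delta_t=D_t$, $\Delta_1=0$ and $0<\varepsilon\to0$. Let $T=\inf\{t:|\Delta_t|>\eta\}$. The event $\{t<T\}$ is determined by $X_1,\dots,X_{t-1}$. By continuity, $T\to\infty$ almost surely under $\mathbb P_\theta$. Lemma 2(b), applied to successive blocks, gives $\mathbb E_\theta T\le C\varepsilon^{-q}$.

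We have $\varepsilon_t\le\varepsilon(1+|s_t|)$, and $\mathbb E_\theta[s_{t+1}^2\mid\text{past}]\le\lambda s_t^2+C$ for some $\lambda<1$. Summing over $t<T$ yields
$$\mathbb E_\theta\sum_{t<T}\varepsilon_t^2\le C\varepsilon^2(s_1^2+\mathbb E_\theta T)\longrightarrow0.$$

Let $F(\Delta)=\min(|\Delta|,\eta\sup\underline V)^2$. For $t<T$, (11) gives $F(\Delta_{t+1})^{1/2}\ge\underline V(z_t)|\Delta_t|-C\varepsilon_t$. Since $\mathbb E\underline V^2>1$, Minkowski's inequality gives
$$\mathbb E_\theta[F(\Delta_{t+1})\mid\text{past}]\ge F(\Delta_t)+c\Delta_t^2-C\varepsilon_t^2.$$
We sum over $t<T$ and use $F\le C\eta^2$ to get
$$\mathbb E_\theta\sum_{t<T}\Delta_t^2\le C\eta^2+o(1).\tag{14}$$
Using (11) once more,
$$\mathbb E_\theta\Delta_T^2\le\mathbb E_\theta\sum_{t<T}\Delta_{t+1}^2\le C\,\mathbb E_\theta\sum_{t<T}(\Delta_t^2+\varepsilon_t^2)\le C\eta^2+o(1).\tag{15}$$

The Kullback–Leibler divergence between the laws of $(X_1,\dots,X_{T-1})$ under $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ equals $\frac12\mathbb E_\theta\sum_{t<T}(\Delta_t+e^{-\Delta_t}-1)$. It is bounded by the left side of (14). Given these observations, the two laws of $X_T$ are within $C|\Delta_T|$ in total variation. By Pinsker's inequality and (15), the two laws of $(X_1,\dots,X_T)$ are within $C\eta+o(1)$ in total variation.

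Consider the event $\{k\le T<\infty,\ |\hat g_T-g_T|\le\eta/2\}$. Under $\mathbb P_\theta$ it has probability at least $3/4-o(1)$. It implies $|\hat g_T-g_T'|>\eta/2$, so under $\mathbb P_{\theta'}$ it has probability at most $1/4$. This is a contradiction once $C\eta<1/2$. ∎

**Remark 5.** Consider the expectation in (2) as a function of $\theta$ and of the true parameter $\theta_0$. It is upper semicontinuous, by Fatou's lemma. At $\theta=\theta_0=(0,0,3,3)$ it equals $-\infty$, while $\mathbb EV^-=3/\sqrt{2\pi}>1$.

Let $\Theta$ be a small closed ball near this point, inside $\{\beta>0,\ \delta>|\gamma|\}$. Then (2) holds on $\Theta$ for every $\theta_0\in\Theta$. Nevertheless the regret is linear, and every forecast fails to be strongly consistent at almost every $\theta_0\in\Theta$. Since $\sigma_t^2\ge e^\mu$ there, the almost sure convergence $\hat\sigma_t^2-\sigma_t^2\to0$ fails as well.

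The statements on almost sure forecasting in Wintenberger and Cai (2011, Theorems 5 and 7) and in Wintenberger (2013) therefore need a further assumption. Nothing here contradicts their results on the estimation of $\theta_0$.

## Appendix: separation of two EGARCH(1,1) filters

We prove Lemma 2. Say that the filters have *separated* once $|\Delta_t|>\eta$, where $\eta=1$ in (a) and $\eta=\eta_0\le1$ in (b). For small $c$, separation within the stated time implies the event in the lemma. We may therefore set the variance of $z_t$ to 1 from the time of separation on. Then, for every $H$, the conditional density of each $z_t$ on $[-H,H]$ is at least some $c_H>0$. It is also at least $1-C_H\eta$ times the standard normal density there. Before separation we have $|D_t|\le C$.

We use the following fact repeatedly. If $a\in\mathbb R$, $H\ge1$ and $S(z)=b_1z+b_2|z|$, then
$$|a+S(z)|\ge\tfrac16(|a|+H\|S\|)\quad\text{on a subinterval of }[-H,H]\text{ of length }H/4.\tag{16}$$
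Indeed, on one of $[0,H]$ and $[-H,0]$, the function $a+S$ is affine with slope $\pm\|S\|$. Its largest modulus there is at least $(|a|+H\|S\|)/3$, and is attained at an endpoint. At least half of this modulus remains on the adjacent quarter of the interval.

*Step 1: with probability at least $c$, by some time $t\le3$ either the filters have separated or $\|S_t\|\ge c\max(\varepsilon_1,\varepsilon_t)$.*

Apply (16) to $s_2-s_1=(\beta-1)s_1+W(z_1)$. With probability at least $c$,
$$|z_1|\le1,\qquad|z_2|\le1,\qquad|s_2-s_1|\ge c(1+|s_1|).$$
Assume this, assume no separation by time 3, and let $\bar S=\max_{t\le3}\|S_t\|$. Since $\|W^\circ\|\ge c$, we have $|D_t-D_1|\le C\|S_t-S_1\|\le C\bar S$ for $t\le3$. Then (10) gives
$$|(1-\beta')D_1-(\beta'-\beta)s_t|\le C\bar S,\qquad t=1,2.$$
Subtracting these two relations yields $|\beta'-\beta|(1+|s_1|)\le C\bar S$. Hence $|D_1|\le C\bar S$, and so $\|W^\circ-W\|\le\|S_1\|+C|D_1|\le C\bar S$. Therefore $\varepsilon_1\le C\bar S$. Finally $\varepsilon_t\le C\varepsilon_1$ for $t\le3$, which proves the claim.

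*Step 2: proof of (a).* Stop at the first time $t$ given by Step 1, and suppose that the filters have not separated. Then $\Delta_{t+1}$ is $S_t(z_t)$ plus a function of the past. By (16), $|\Delta_{t+1}|\ge c\varepsilon_1$ with conditional probability at least $c$.

On the other hand,
$$\Delta_2=\beta'\Delta_1+(1-\beta')(\mu'-\mu)+(\beta'-\beta)s_1+S_1(z_1).$$
By (16), with probability at least $c$ we have $|\mu'-\mu|\le C_1(|\Delta_1|+|\Delta_2|+\varepsilon_1)$.

Use the first bound if $\varepsilon_1\ge|\mu'-\mu|/(2C_1)$, and the second otherwise. Since $|\theta'-\theta|\le C(\varepsilon_1+|\mu'-\mu|)$, part (a) follows.

*Step 3: for each $M\ge1$, with probability at least $c_M>0$, by some time $t_1\le5$ either the filters have separated or $|D_{t_1}|\ge M\varepsilon_{t_1}$.*

Start from the time $t$ of Step 1, and let $H$ be large. By (10) and (16), with conditional probability at least $c_H/4$ we have $|z_t|\le H$ and $|D_{t+1}|\ge cH\varepsilon_t$. Unless the filters have separated,
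$$\|S_{t+1}\|\ge c|D_{t+1}|-C\varepsilon\ge cH\varepsilon_t.$$
A second application of (16) gives, with conditional probability at least $c_H/4$, that $|z_{t+1}|\le H$ and $|D_{t+2}|\ge cH^2\varepsilon_t$. On these events $\varepsilon_{t+2}\le CH\varepsilon_t$. The constants $c$ and $C$ do not depend on $H$, so a large $H$ proves the claim.

*Step 4: proof of (b).* Choose $q'\in(0,q)$ and $K\ge1$ such that $\mathbb E[|V_*|^{q'}\mathbf 1\{|Z|\le K\}]>1$. For iid standard normal $Z_i$, let
$$\Pi_k=\prod_{i\le k}|V_*(Z_i)|\,\mathbf 1\{|Z_i|\le K\}.$$
Then $\mathbb E\Pi_k^{q'}$ grows exponentially in $k$, while $\Pi_k\le C^k$. Split the range $[8,C^k]$ into $O(k)$ dyadic intervals. For large $k$, one of them provides a number $\Lambda\ge2$ with
$$\mathbb P(\Pi_k\ge4\Lambda)\ge2\Lambda^{-q'}.$$
Fix $k$ and $\Lambda$. Call a block of $k$ consecutive residuals *expanding* if its value of $\Pi_k$ is at least $4\Lambda$. For $\eta_0$ small, each block is expanding with conditional $\mathbb Q$-probability at least $\Lambda^{-q'}$.

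Start from the time $t_1$ of Step 3. As long as the residuals stay in $[-K,K]$, we have $|s_t|\le|s_{t_1}|+CK$, and hence $\varepsilon_t\le CK\varepsilon_{t_1}$. Iterate (11) over an expanding block in which the filters do not separate. For $\eta_0$ small, this gives
$$|D_{t+k}|\ge2\Lambda|D_t|-C_{K,k}\,\varepsilon_{t_1}.$$
Take $M\ge\max(1,C_{K,k})$ in Step 3. Then $|D_{t_1}|\ge\varepsilon$, and each of a run of such blocks multiplies $|D_t|$ by at least $\Lambda$.

Before separation, $|D_t|\le C\eta_0\le1$ if $\eta_0$ is small. We may also assume $\varepsilon\le1/2$. So $j=1+\lceil\log(1/\varepsilon)/\log\Lambda\rceil$ consecutive expanding blocks force separation by time $T_0=5+kj$. Separation by that time therefore has probability at least $c\Lambda^{-q'j}\ge c\varepsilon^{q'}$. Since $q'<q$ and $T_0\le C\log(1/\varepsilon)$, this is at least $cT_0\varepsilon^q$. ∎
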